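# Downlink Compression Changes the Error Floor of Top$_K$ Sparsification by a Factor of at Most $4d/K$

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers hold different data, top$_K$ gradient descent with error feedback and a constant step size oscillates around the minimizer. Zou, De Sterck and Liu observed on a toy problem that the oscillation looks periodic, and that compressing the downlink brings it closer to the optimum. We determine how large this effect can be. For generic smooth strongly convex problems and small step sizes, the workers lock into a periodic schedule and the unidirectional method converges linearly to a cycle. On the same schedule, downlink compression changes the long-run squared error, to leading order in the step size, by a factor between $1/\Gamma$ and $\Gamma$, where $\Gamma=(\sqrt d+\sqrt{d-K})^2/K\approx4d/K$. Both endpoints are sharp whenever $d\ge K+3$, even on open sets of isotropic quadratics. We also give a two-dimensional problem on which downlink compression lowers the error and makes the iterates aperiodic, at arbitrarily small step sizes.

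## 1 Introduction

In data-parallel training, $N$ workers cooperate to minimize
$$F(w)=\sum_{q=1}^Np_qF^q(w),\qquad w\in\mathbb R^d,$$
where the weights $p_q>0$ sum to one. To save communication, each worker may send only the $K$ largest entries of its update and keep the rest for later. The server may do the same with its reply. The first scheme is called unidirectional top$_K$ and the second bidirectional top$_K$.

Zou *et al.* [1] argue that the second compression can help. Their theorem compares two upper bounds. Their toy example runs both methods with exact gradients and a constant step on functions of the form
$$F^q(w)=\tfrac12\|w-c^q\|^2,\qquad p_q=1/N.\tag{1}$$
They report that both runs oscillate periodically and that the bidirectional run has the smaller loss. This suggests a question that upper bounds cannot settle: *on one problem and at one step size, by how much can downlink compression change the actual error?* We find the exact factor, and along the way we examine whether the oscillations are periodic.

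**Related work.** Top$_K$ with error feedback was analyzed by Alistarh *et al.* [2] and Stich *et al.* [3], whose error-corrected sequence we use. Tang *et al.* [4] and Zheng *et al.* [5] treated compression in both directions. For heterogeneous strongly convex problems, Stich [6] proved a sublinear rate for classical error feedback. Modified methods such as EF21 and its bidirectional version converge linearly [7]. Gruntkowska *et al.* [8] interpret error feedback at the server as tracking a model, a view we also take. These works give worst-case guarantees and do not compare the errors of two runs.

The closest result we know is due to Berg Thomsen *et al.* [9]. They exhibit a two-cycle of unidirectional error feedback in dimension one, with adversarially chosen compressor responses. We treat top$_K$ itself, in every dimension and from every starting point.

For $K=1$, the scheduling rule that appears below is the Reduce-Max rule of bamboo garden trimming [10]. Eventual periodicity of such rules was studied by D'Emidio *et al.* [11]. Our aperiodic example resembles the micro-chaos found in digital control [12].

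**Contributions.**

- **Limit cycles of unidirectional top$_K$.** For generic problems and small steps, every run converges linearly to a cycle, whose error we compute. If $F$ is quadratic, averaging over the cycle gives the exact minimizer.
- **A sharp two-sided bound for downlink compression.** On a given uplink schedule, the error falls or rises by a factor of at most $\Gamma$, and both extremes can be approached. At the level $K=0.001d$ used in [1], $\Gamma\approx3998$.
- **Aperiodicity of bidirectional top$_K$.** With two workers and two coordinates, downlink compression can strictly lower the error while destroying periodicity.

## 2 Unidirectional and Bidirectional Top$_K$ Algorithms

Let $1\le K<d$. The operator $\mathrm{Top}_K$ keeps $K$ entries of largest magnitude, breaking ties arbitrarily. We say that these coordinates are *sent*. We write $v(i)$ for an entry of $v$ and $\|v\|$ for its Euclidean norm.

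We use the algorithms of [1] with exact gradients and constant step $\alpha$. Starting from $\epsilon_0^q=\delta_0=0$, both compute
$$a_t^q=\epsilon_{t-1}^q+\alpha\nabla F^q(w_{t-1}),\qquad \epsilon_t^q=a_t^q-\mathrm{Top}_K(a_t^q),\qquad u_t=\sum_qp_q\mathrm{Top}_K(a_t^q).$$

**Algorithm 1 (unidirectional).** Set $w_t=w_{t-1}-u_t$ and $\delta_t=0$.

**Algorithm 2 (bidirectional).** Set $g_t=\delta_{t-1}+u_t$, then $w_t=w_{t-1}-\mathrm{Top}_K(g_t)$ and $\delta_t=g_t-\mathrm{Top}_K(g_t)$.

Let $w^*$ minimize $F$. The *error floor* of a run, written $E_{\rm uni}$ or $E_{\rm bi}$, is any limit point of
$$\frac1T\sum_{t=1}^T\|w_t-w^*\|^2.$$
Our statements hold for every such limit point. For the problems (1), it equals twice the average excess loss.

## 3 Error Floor Analysis

### 3.1 Analytic Assumptions

**Assumption 3.1 (Smoothness and strong convexity).** Each $\nabla F^q$ is $L$-Lipschitz. The function $F$ is $\mu$-strongly convex and twice differentiable at $w^*$, with Hessian $H$ there.

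Put $b^q=\nabla F^q(w^*)$, $\zeta=\max_q\|b^q\|$ and $b_{\min}=\min_{q,i}|b^q(i)|$.

**Assumption 3.2 (Generic heterogeneity).** We have $b_{\min}>0$. With $\tau=\lfloor8d\zeta/(Kb_{\min})\rfloor$,
$$k|b^q(i)|\ne l|b^q(j)|\qquad\text{for all }q,\text{ all }i\ne j,\text{ and all integers }1\le k,l\le\tau.$$

For $N\ge2$, this holds on an open set of full measure among tuples with $\sum_qp_qb^q=0$.

### 3.2 Error Floor Bounds

The *age* $A_t^q(i)$ is the number of steps since worker $q$ last sent coordinate $i$. It is zero at $t=0$ and at each step where $i$ is sent. The *age rule* sends the $K$ coordinates with the largest *scores*
$$(A_{t-1}^q(i)+1)\,|b^q(i)|.$$

An *uplink cycle* is a periodic orbit of this rule in $\{0,\dots,\tau-1\}^{Nd}$. There are finitely many, and they do not depend on $\alpha$. For a cycle of period $P$, define its *ripple* and its variance by
$$r_t(i)=\sum_qp_qA_t^q(i)b^q(i)-\bar r(i),\qquad V=\frac1P\sum_{t=1}^P\|r_t\|^2,\tag{2}$$
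where the constant vector $\bar r$ makes the mean of $r_t$ zero. Finally, let
$$\Gamma=\frac{(\sqrt d+\sqrt{d-K})^2}{K},\qquad\text{so that}\qquad\Gamma+\frac1\Gamma=\frac{4d}K-2.$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there are $\alpha_0,R_0>0$ such that the following hold for $0<\alpha<\alpha_0$ and every $w_0$.*

*(a) In either algorithm, the ages eventually follow an uplink cycle. If $\|w_0-w^*\|\le R_0$, each worker sends the same coordinates in both algorithms at every step.*

*(b) Algorithm 1 converges at rate $(1-\alpha\mu/2)^t$ to a $P$-periodic sequence, and*
$$E_{\rm uni}=\alpha^2(V+o(1)).$$

*(c) Algorithm 2 satisfies*
$$\alpha^2(V/\Gamma-o(1))\le E_{\rm bi}\le\alpha^2(\Gamma V+o(1)).$$

*Here $P$ and $V$ belong to the cycle that the run follows, and $o(1)\to0$ as $\alpha\to0$, uniformly in $w_0$.*

If the two runs share a cycle with $V>0$, it follows that
$$1/\Gamma-o(1)\le E_{\rm bi}/E_{\rm uni}\le\Gamma+o(1).$$
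The usual contraction estimate for $\delta_t$ would give an upper factor of order $(d/K)^2$. The next theorem shows that $\Gamma$ cannot be improved in either direction.

**Theorem 3.2.** *Let $d\ge K+3$, $N=8d$, $R>0$ and $0<\Gamma'<\Gamma$. There are two nonempty open sets of problems (1) with the following property. For each problem in them, all sufficiently small $\alpha$, and all $w_0$ with $\|w_0-w^*\|\le R$, the workers send the same coordinates in both algorithms, and*
$$E_{\rm uni}\ge\Gamma'E_{\rm bi}>0\ \text{ on the first set},\qquad E_{\rm bi}\ge\Gamma'E_{\rm uni}>0\ \text{ on the second}.$$

A run is *asymptotically periodic* if its difference from some periodic sequence tends to zero. Algorithm 2 can fail to have this property.

**Theorem 3.3.** *Let $d=N=2$ and $K=1$. In (1), take $c^1=-b$ and $c^2=b$, where $b=(b_1,b_2)$ and $0<b_2<b_1<\frac75b_2$. There is a ball $\mathcal B$ such that the following hold for all sufficiently small $\alpha$.*

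*(a) For every $w_0\in\mathcal B$, Algorithm 1 converges to a two-cycle, and*
$$E_{\rm uni}=\alpha^2\Big(\frac{b_1^2+b_2^2}4+o(1)\Big),\qquad E_{\rm bi}\le\alpha^2\Big(\frac{b_1^2}4+(b_1-b_2)^2+o(1)\Big)<E_{\rm uni}.$$

*(b) For $\alpha$ outside a countable set, the points of $\mathcal B$ from which Algorithm 2 is asymptotically periodic lie on countably many lines.*

Theorem 3.2 is proved in Section 4, and Theorem 3.3 in Appendix A.1.

**Remark.** For $K=1$, a worker's ages are distinct once it has sent every coordinate. Apart from the claim about $R_0$, Theorem 3.1 then needs Assumption 3.2 only for $k\ne l$. It therefore covers the toy problem of [1] at small steps, since each $b^q$ there is a nonzero multiple of $(1,\dots,1)$.

### 3.3 Proof

Translate so that $w^*=0$. As in [1–3], the error-corrected sequence $\tilde w_t=w_t-\delta_t-\sum_qp_q\epsilon_t^q$ satisfies
$$\tilde w_t=\tilde w_{t-1}-\alpha\nabla F(w_{t-1}).\tag{3}$$
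We take $\alpha\le1/L$, so that $w\mapsto w-\alpha\nabla F(w)$ is $(1-\alpha\mu)$-Lipschitz. The first lemma confines the iterates.

**Lemma 3.4.** *Under Assumption 3.1, there is a constant $C$ such that, for small $\alpha$ and in either algorithm,*
$$\|w_t\|\le2\|w_0\|+C\alpha,\qquad\|w_t-\tilde w_t\|\le C\alpha(1+\|w_0\|)$$
*for all $t$. For all large $t$, each of $\|w_t\|$, $\|\tilde w_t\|$ and $\|\delta_t\|$ is at most $C\alpha$.*

*Proof.* Let $\kappa=\sqrt{1-K/d}$ and $B=2d/K\ge1/(1-\kappa)$. Then
$$\begin{aligned}
\|a_t^q\|&\le\kappa\|a_{t-1}^q\|+\alpha(\zeta+L\|w_{t-1}\|),\\
\|\delta_t\|&\le\kappa\big(\|\delta_{t-1}\|+\max_q\|a_t^q\|\big),\\
\|\tilde w_t\|&\le(1-\alpha\mu)\|\tilde w_{t-1}\|+\alpha L\|w_{t-1}-\tilde w_{t-1}\|,
\end{aligned}\tag{4}$$
with $a_0^q=0$. Put $W=\max_{t\le T}\|w_t\|$. The first two lines give $\|w_t-\tilde w_t\|\le2B^2\alpha(\zeta+LW)$ for $t\le T$. The third then gives
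$$W\le\|w_0\|+2B^2(1+L/\mu)\,\alpha(\zeta+LW).$$
For small $\alpha$, the coefficient of $W$ on the right is at most $1/2$. This proves the bounds for all $t$. Taking upper limits in (4) gives the same inequalities with $W=\limsup\|w_t\|$ and without the term $\|w_0\|$, which proves the rest. ∎

We next rescale by $\alpha$ and separate a slow variable from the ripple. Define
$$x_t=\frac{w_t}\alpha,\qquad y_t=\frac{w_t-\delta_t}\alpha,\qquad m_t=\frac{\tilde w_t}\alpha+\bar r.$$
In Algorithm 1, $x_t=y_t$. In Algorithm 2, $g_t=\alpha(x_{t-1}-y_t)$. The server therefore obtains $x_t$ from $x_{t-1}$ by copying the $K$ entries of $y_t$ with the largest *discrepancies* $|y_t(i)-x_{t-1}(i)|$.

Estimates below hold for all large $t$, with constants independent of $\alpha$ and $w_0$. We write $\operatorname{avg}$ for a limit of time averages, passing to a subsequence along which all the averages involved converge.

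**Lemma 3.5.** *Suppose that Assumption 3.1 holds and that the ages eventually follow a fixed periodic sequence. For any fixed choice of $\bar r$ in (2),*
$$y_t=m_t+r_t+O(\alpha),\qquad m_t-m_{t-1}=O(\alpha),\tag{5}$$
$$\operatorname{avg}\|x\|^2\le\operatorname{avg}\|x-m\|^2+o(1).\tag{6}$$
*If $H=I$, then (6) also holds in each coordinate. For any fixed periodic sequence $z_t$ of mean zero,*
$$\operatorname{avg}\|m+z\|^2\ge\operatorname{avg}\|z\|^2-O(\alpha).\tag{7}$$

*Proof.* By Lemma 3.4, $x_t$, $y_t$ and $m_t$ are $O(1)$. The entry $\epsilon_t^q(i)/\alpha$ is a sum of $A_t^q(i)$ partial derivatives, each equal to $b^q(i)+O(\alpha)$. This gives the first part of (5). By (3),
$$m_t-m_{t-1}=-\alpha Hx_{t-1}+o(\alpha),$$
which gives the second.

The increment of the bounded quantity $m_t^\top H^{-1}m_t$ is therefore $-2\alpha\langle m_{t-1},x_{t-1}\rangle+o(\alpha)$. Averaging gives $\operatorname{avg}\langle m,x\rangle=o(1)$, which implies (6). When $H=I$, apply the same argument to $m_t(i)^2$.

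Over one period of $z$, the vector $m$ changes by $O(\alpha)$. Hence $\operatorname{avg}\langle m,z\rangle=O(\alpha)$, which implies (7). ∎

The constant $\Gamma$ comes from a one-step inequality that treats the server's input and output symmetrically.

**Lemma 3.6.** *Obtain $x'$ from $x$ by copying the $K$ entries of $y$ at which $x$ and $y$ differ most. Put $\Phi=\frac{\Gamma-1}2(\|x\|^2-\|x'\|^2)$. Then*
$$\|y\|^2\le\Gamma\|x'\|^2+\Phi,\qquad\|x'\|^2\le\Gamma\|y\|^2+\Phi.$$

*Proof.* Let $S$ be the copied set and $s=d/K-1$. Since $x'=y_S+x_{S^c}$,
$$\|(x-y)_{S^c}\|^2\le s\|(x-y)_S\|^2\le2s(\|x_S\|^2+\|y_S\|^2)=4s\|y_S\|^2+2s(\|x\|^2-\|x'\|^2).$$
Using $4s\Gamma=(\Gamma-1)^2$, we get
$$\frac\Gamma{\Gamma-1}\|(x-y)_{S^c}\|^2\le(\Gamma-1)\|y_S\|^2+\Phi.$$
Now apply Young's inequality $\|u\|^2\le\Gamma\|v\|^2+\frac\Gamma{\Gamma-1}\|u-v\|^2$ to the vectors $x_{S^c}$ and $y_{S^c}$ in both orders, and add $\|y_S\|^2$ to each side. ∎

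*Proof of Theorem 3.1.* (a) Let $\Delta>0$ be the smallest gap between the two sides in Assumption 3.2. Put $\eta=\min\{b_{\min}/2,\Delta/(3\tau)\}$. By Lemma 3.4, for small $\alpha$ we have $L\|w_t\|\le\eta$ from some time $t_0$ on. If $\|w_0\|\le R_0:=\eta/(4L)$, we can take $t_0=0$.

By (4), $\|a_t^q\|\le4d\alpha\zeta/K$ for large $t$, and for all $t$ if $t_0=0$. After $t_0$, each partial derivative of $F^q$ has a fixed sign and magnitude at least $b_{\min}/2$. Hence every coordinate is sent infinitely often, and eventually each entry of $a_t^q$ accumulates at most $\tau$ derivatives.

Then $|a_t^q(i)|/\alpha$ is within $\tau\eta\le\Delta/3$ of its score, so the workers follow the age rule. This rule is deterministic and the ages stay in a finite set, so they enter a cycle. If $t_0=0$, both algorithms follow the rule from the first step.

(b) Once the ages have period $P$, put
$$D_t=\tilde w_{t+P}-\tilde w_t,\qquad G_t=w_{t+P}-w_t-D_t.$$
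The error $\epsilon_t^q$ is $\alpha$ times a sum of coordinate projections of the last $\tau$ gradients. The same projections occur at time $t+P$. Therefore
$$\|G_t\|\le\alpha L\sum_{j=t-\tau}^{t-1}(\|D_j\|+\|G_j\|).$$
In (3), replacing $\nabla F(w_{t+P})$ by $\nabla F(w_t+D_t)$ costs at most $\alpha L\|G_t\|$. This gives
$$\|D_{t+1}\|\le(1-\alpha\mu)\|D_t\|+\alpha L\|G_t\|.$$

Let $\lambda=1-\alpha\mu/2$, and take $\alpha$ so small that $2\alpha L\tau\lambda^{-\tau}\le\mu/(2L)$. Choose $M$ such that
$$\|D_t\|\le M\lambda^t,\qquad\|G_t\|\le\frac\mu{2L}M\lambda^t$$
hold at $\tau$ consecutive large times. The two recursions preserve these bounds. Summing along residue classes modulo $P$ shows that $w_t$ and $\tilde w_t$ converge to periodic sequences at rate $\lambda^t$.

Since $x=y$, (5) and (6) give $\operatorname{avg}\|x\|^2\le V+o(1)$. Equations (5) and (7) give the matching lower bound.

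(c) Apply the first inequality of Lemma 3.6 to $(x_{t-1},y_t)$. The terms $\Phi$ telescope, so by (5) and (7),
$$\Gamma\operatorname{avg}\|x\|^2\ge\operatorname{avg}\|y\|^2\ge V-O(\alpha).$$
Apply the second inequality to $(x_{t-1}-m_t,\,y_t-m_t)$. By (5), the terms $\Phi$ now telescope up to $O(\alpha)$ per step. Thus $\operatorname{avg}\|x-m\|^2\le\Gamma V+O(\alpha)$, and (6) completes the proof. ∎

**Remark.** By (3), the gradients of $F$ sum to zero around the limit cycle of Algorithm 1. If $F$ is quadratic, the cycle therefore has mean $w^*$. The average of the last $P$ iterates then converges linearly to the exact minimizer, with no change to the algorithm.

## 4 Extremal Examples

We now prove Theorem 3.2. In our examples, $K$ coordinates of the ripple alternate between $\pm1$ and occupy the downlink. During a short pause, the server copies the other coordinates at a level $\ell$. Their ripple then moves to a level $\ell'$ with $|\ell-\ell'|<2$. The unidirectional model follows this move, while the bidirectional model stays at $\ell$. We first show that top$_K$ workers can produce such a ripple from zero initial errors.

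### 4.1 Uplink Schedules

Put $J=d-K\ge3$. Let $n\ge2J$ be even, and let $n'$ be either $n$ or a multiple of $n$ with $n'\ge8Jn$. Set $n_k=n$ for $0\le k\le J-2$, and $n_{J-1}=n'$. The schedule $\mathcal S(n,n')$ gives the coordinates the following roles.

- There are $K-1$ *heavy* coordinates, which are always sent.
- *Slow* coordinate $k$, for $0\le k<J$, is sent at the times $t\ge n_k$ with $t\equiv2k\pmod{n_k}$.
- One *filler* coordinate is sent whenever no slow coordinate is.

For large $t$, slow coordinate $k$ has age $(t-2k)\bmod n_k$. The filler has age $1$ when a slow coordinate is sent and age $0$ otherwise.

**Lemma 4.1.** *There is a positive vector $\beta$ for which the age rule with $b^q=\beta$, started from zero ages, produces $\mathcal S(n,n')$. Every sent score is strictly larger than every unsent score.*

*Proof.* Choose $\frac34>\theta_0>\dots>\theta_{J-1}>\frac14$. Let $\beta$ equal $3$ on heavy coordinates, $1$ on the filler, and $1/(n_k-\theta_k)$ on slow coordinate $k$. We argue by induction on $t$.

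Along the schedule, slow coordinate $k$ accumulates for at most $n_k+2J-2\le2n_k-2$ steps, so its score stays below $2$. The filler has score $2$ just after a slow coordinate is sent, and score $1$ otherwise. Thus the heavy coordinates always win, and the filler wins the last slot whenever its score is $2$.

At other steps, slow coordinate $k$ beats the filler exactly when it has accumulated for at least $n_k$ steps. Call it *due* in that case. The coordinates with $n_k=n$ become due together at time $n$. They are sent at times $n,n+2,\dots$ in order of decreasing $\theta_k$, and afterwards become due only at their scheduled times.

If $n'>n$, the last slow coordinate becomes due at time $n'$. Its score is below
$$\frac{n'+2J-2}{n'-1}\le1+\frac1{4n},$$
whereas any other due coordinate has score above $1+\frac1{4n}$. It therefore waits until time $n'+2J-2$. After that, it too is due only at its scheduled times. ∎

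Fix $n$ and $n'\ge8Jn$. Consider the four schedules
$$\mathcal S(2J,2J),\qquad\mathcal S(n,n),\qquad\mathcal S(2n,2n),\qquad\mathcal S(n,n').$$
Let $\mathcal A$ be the linear span of their eventual age sequences.

**Lemma 4.2.** *Suppose every entry of $r^\circ_t$ is a sequence in $\mathcal A$, and let $\eta,R>0$. There is a nonempty open set of problems (1) with $N=8d$ such that, for small $\alpha$ and $\|w_0-w^*\|\le R$, the workers in both algorithms follow the same fixed, eventually periodic schedules. For a suitable $\bar r$, their ripple satisfies $\|r_t-r_t^\circ\|_\infty\le\eta/2$.*

*Proof.* Take each of the four schedules with each of the $d$ cyclic assignments of roles to coordinates. For each such choice, create two workers with
$$b^q=\pm M\beta+\gamma,$$
where $\beta$ comes from Lemma 4.1 and $\gamma\in\mathbb R^d$ is free. If both workers follow the schedule, they contribute $\gamma(i)A_t(i)/(4d)$ to the sum in (2). Each coordinate takes every role, so we can choose the vectors $\gamma$ to produce $r^\circ$.

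We also need $\sum_qb^q=0$. This says that the coefficients used in each coordinate sum to zero. In $\mathcal S(2J,2J)$, the sum of the slow ages plus $J$ times the filler age is the constant $J^2$. The coefficients of this combination sum to $2J$. Adding a multiple of it therefore enforces the constraint and changes the ripple only by a constant, which we absorb into $\bar r$. Set $c^q=-b^q$.

The vectors $\gamma$ do not depend on $M$. While $\|w-w^*\|\le2R+1$, each local gradient is $M(\pm\beta+O(1/M))$, and this remains true after a small perturbation of the centers. The schedules involve bounded ages and finitely many strict comparisons. For large $M$, the workers therefore follow them as long as the iterates stay in this ball.

Fix such an $M$. Lemma 3.4 keeps the iterates in the ball for small $\alpha$. Finally, (2) is continuous in the centers, which gives the open set. ∎

### 4.2 Server Response

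*Proof of Theorem 3.2.* Fix $\ell,\ell'\ge0$ and $\eta>0$ with $|\ell-\ell'|<2-8\eta$. Divide time into *epochs* of length $n$, beginning at multiples of $n$. Call the first $2J-2$ steps of an epoch its *pause*. With $\sigma_t=(-1)^{\lfloor t/n\rfloor}$, define $r_t^\circ(i)$ as follows.

| | during the pause | after the pause |
|---|---|---|
| $i\le K$ | $-1$ | $(-1)^t$ |
| $i>K$ | $\ell\sigma_t$ | $\ell'\sigma_t$ |

We make one exception. At times $t\equiv2J-2\pmod{n'}$, the first $K$ entries equal $-1$. An epoch containing such a time is *exceptional*.

*The ripple is realizable.* We saw above that $\mathcal A$ contains the constants. The first row equals $2f_t-2f_t'-1$, where $f$ and $f'$ are the filler ages of $\mathcal S(2J,2J)$ and $\mathcal S(n,n')$. The ages of slow coordinate $k$ in $\mathcal S(2n,2n)$ and $\mathcal S(n,n)$ differ by $n(1-\sigma_{t-2k})/2$. Hence $\mathcal A$ also contains the second row, which equals
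$$\frac{\ell+\ell'}2\sigma_t+\frac{\ell'-\ell}2\sigma_{t-2J+2}.$$

Take a problem given by Lemma 4.2, and fix a large time $t$. By (5), for small $\alpha$,
$$\|y_j-m_t-r_j^\circ\|_\infty\le\eta\tag{8}$$
for every $j$ in the epoch of $t$ or the preceding epoch.

*Each pause refreshes the model.* In Algorithm 2, we claim that every entry of $x$ is within $3\eta$ of $m_t+r^\circ$ at the end of either pause.

During a pause, $r^\circ$ is constant. By (8), a coordinate already sent in that pause has discrepancy at most $2\eta$. A coordinate violating the claim was never sent in the pause, and had discrepancy above $2\eta$ throughout. The server must then have sent $K$ new coordinates at every step, all different from this one. That is impossible, since $K(2J-2)\ge K+J=d$.

Later entries of $x$ are either unchanged or copied from $y$. Consequently, for all large $t$,
$$\|x_t-m_t\|_\infty\le\max\{1,\ell,\ell'\}+3\eta.\tag{9}$$

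*After the pause, the last $J$ coordinates are held.* Suppose the epoch is not exceptional. By induction, at each step after the pause the first $K$ discrepancies are at least $2-4\eta$, and the others are at most $|\ell-\ell'|+4\eta$. The server therefore sends exactly the first $K$ coordinates. Define
$$z_t^\ell(i)=(-1)^t\ \ (i\le K),\qquad z_t^\ell(i)=\ell\sigma_t\ \ (i>K).$$
We have shown that $\|x_t-m_t-z_t^\ell\|_\infty\le3\eta$ outside a set of times of density at most $2J/n+n/n'$.

*The two floors.* Let $\varepsilon>0$. By (9), taking $\eta$ small and $n$ and $n'/n$ large gives $\operatorname{avg}\|x-m-z^\ell\|^2\le\varepsilon^2$. The sequence $z^\ell$ is periodic, has mean zero, and has squared norm $K+J\ell^2$. By (6), (7) and the triangle inequality,
$$\Big|\sqrt{E_{\rm bi}}/\alpha-\sqrt{K+J\ell^2}\Big|\le\varepsilon+o(1).$$
In Algorithm 1 we have $x=y$, so (8) gives the same estimate for $E_{\rm uni}$ with $\ell'$ in place of $\ell$.

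It remains to choose the levels. Put $\omega=\sqrt{d/J}$, so that $K/J=\omega^2-1$. Let $(\ell,\ell')\to(\omega-1,\omega+1)$ with $\ell'-\ell<2$. Then
$$\frac{K+J\ell'^2}{K+J\ell^2}\longrightarrow\frac{2\omega(\omega+1)}{2\omega(\omega-1)}=\frac{\sqrt d+\sqrt J}{\sqrt d-\sqrt J}=\Gamma.$$
This gives the first open set. Exchanging $\ell$ and $\ell'$ gives the second. ∎

## 5 Conclusion

Downlink compression can lower the actual error of top$_K$, as the toy example of [1] suggests. On a given uplink schedule, the best possible factor is $\Gamma\approx4d/K$, and the worst possible deterioration is the same factor. For generic problems and small steps the unidirectional oscillation is asymptotically periodic, while the bidirectional one need not be.

These results concern exact gradients and step sizes below a problem-dependent threshold. The extremal examples are specially constructed, and we do not determine the ratio for typical data. Sharpness for $d-K\le2$ also remains open.

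## A Appendix

### A.1 Toy Example

We prove Theorem 3.3. Here $w^*=0$ and the local gradients are $w+b$ and $w-b$. Put $G=b_1-b_2$, so that $G<\frac25b_2$ and $b_1>\frac72G$.

**The workers alternate.** Let
$$\mathcal C=\{z:z(1)<2z(2),\ z(2)<2z(1)\},\qquad\mathcal W=\{w:b+w\in\mathcal C,\ b-w\in\mathcal C\}.$$
The set $\mathcal W$ is open and convex, and it contains $0$. Choose a closed ball $\mathcal B\subset\mathcal W$ on which $w(1)-w(2)>G$. Such a ball exists around $(\theta,-\theta)$ for any $\theta$ with $G/2<\theta<(2b_2-b_1)/3$.

By (3) and Lemma 3.4, $w_t=(1-\alpha)^tw_0+O(\alpha)$ uniformly in $t\ge0$ and $w_0\in\mathcal B$. The iterates therefore stay in a compact subset of $\mathcal W$ and move by $O(\alpha)$ per step. There, two accumulated derivatives in one coordinate outweigh one derivative in the other, so each worker alternates between the coordinates. Worker 1 starts with coordinate 1, and worker 2 starts with coordinate 2. Hence
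$$r_t=\tfrac12(-1)^t(b_1,-b_2).$$
The proof of Theorem 3.1(b) uses only periodicity of the ages, so the claims about Algorithm 1 follow.

**The server neglects coordinate 2.** Consider Algorithm 2 at large times. We have $m_t=m_{t-1}-\alpha x_{t-1}$, and $m_t$ is bounded. If the server sends a coordinate only finitely often, that coordinate of $x_t$ must therefore eventually equal zero. Call such a run *degenerate*. Its other coordinate is always sent, so (5) and (6) give $E_{\rm bi}\le\alpha^2(b_1^2/4+o(1))$.

Now consider a nondegenerate run. Suppose coordinate 1 is sent at time $t-1$ and coordinate 2 at time $t$. Up to $O(\alpha)$, the discrepancies at time $t+1$ are $(0,b_2)$, so coordinate 2 is sent again. At time $t+2$ they are $(b_1,b_2)$, so coordinate 1 is sent.

Thus coordinate 2 is sent in isolated pairs of steps $(t_k-1,t_k)$. Except at the times $t_k$, coordinate 1 has discrepancy $b_1+O(\alpha)$. Put
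$$z_k=x_{t_k}(2),\qquad n_k=t_{k+1}-t_k-1,\qquad v_t=x_t(2)-m_t(2).$$

At the end of a pair, $|v|=b_2/2+O(\alpha)$. Until the next pair, $v$ moves by $\alpha z_k$ per step, and the discrepancy of coordinate 2 alternates between the two values $|v\pm b_2/2|+O(\alpha)$. The next pair therefore starts when
$$v=\operatorname{sign}(z_k)(b_2/2+G)+O(\alpha),$$
at a step where $r_t(2)$ has the opposite sign. It ends with $v=\operatorname{sign}(z_k)b_2/2+O(\alpha)$. Since $m$ moves by $O(\alpha)$ during the pair,
$$z_{k+1}=z_k-G\operatorname{sign}(z_k)+O(\alpha).$$
It follows that $|z_k|\le G+O(\alpha)$ for large $k$.

If $z_{k-1}$ and $z_k$ have opposite signs, the distance traveled by $v$ is $\alpha n_k|z_k|=b_1+O(\alpha)$. If they have the same sign, then $z_k=O(\alpha)$ and $\alpha n_k|z_k|=G+O(\alpha)$. In both cases, for small $\alpha$ and large $k$,
$$\alpha n_k>3.\tag{10}$$

The pairs therefore have density $O(\alpha)$, and $\operatorname{avg}x(2)^2\le G^2+O(\alpha)$. Coordinate 1 is sent at least once every three steps, so $|x_t(1)-m_t(1)|=b_1/2+O(\alpha)$. Applying (6) to that coordinate proves part (a), since $G^2<b_2^2/4$.

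**Periodic runs are exceptional.** Fix a coordinate and the times at which the server sends it. The four entries $(w,\delta,\epsilon^1,\epsilon^2)$ of that coordinate obey an affine recursion. Let $h_t(\alpha)$ solve its homogeneous part, obtained by setting $b=0$, with $h_0=(1,0,0,0)$. Each $h_t$ is a polynomial in $\alpha$, and $h_t(0)=h_0$. In this coordinate, two runs with the same send times differ by $h_t(\alpha)$ times their initial difference.

Discard every $\alpha$ at which the first entry of some $h_t$ vanishes, over all finite patterns of send times. This removes a countable set. For the remaining $\alpha$, each finite pattern allows at most one value of $w_0(i)$ with $w_t(i)=0$. Degenerate runs therefore start on countably many lines.

In a nondegenerate run, each late transmission of coordinate 2 changes $x(2)$ by at least $b_2-O(\alpha)$, and otherwise $x(2)$ does not change. If the run is asymptotically periodic, these send times must be eventually periodic. There are countably many such patterns.

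Fix one, and let $n_*$ be the least $n_k$ in its periodic part. By (10), our step size lies in the complex annulus
$$\Omega=\{\alpha\in\mathbb C:3/n_*<|\alpha|<1/4\}.$$
We claim that $h_t(\alpha)$ is unbounded in $t$ for all but countably many $\alpha\in\Omega$.

Let $\mathsf M(\alpha)$ be the matrix of the homogeneous recursion over a common period of the workers and the server, starting at a time $T$ in the periodic part. Suppose it has an eigenvalue of modulus one for some $\alpha\in\Omega$. Then the periodically extended recursion has a nonzero bounded solution on $\mathbb Z$. Put $X=\sup_t|w_t|$ for this solution. We have $X>0$, because $w\equiv0$ forces the errors to vanish as well.

The quantity $w_t-\delta_t$ equals $w_t$ at send times, and its increment is $-\alpha(w_{t-1}+w_{t-2})/2$. Summing from $t_k+1$ to $t_{k+1}-1$ gives
$$w_{t_{k+1}-1}-w_{t_k}=-\alpha n_kw_{t_k}-\tfrac\alpha2(w_{t_k-1}-w_{t_k}).$$
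Since $|\alpha|n_k>3$, we obtain $|w_{t_k}|\le(2+|\alpha|)X/3$. A single increment gives $|w_{t_k-1}-w_{t_k}|\le|\alpha|X$. Every value of $w$ occurs at a send time, so
$$X\le\frac{2+4|\alpha|}3X<X,$$
a contradiction.

Thus $\mathsf M(\alpha)$ has no eigenvalue on the unit circle. Its spectral projection $\mathsf Q(\alpha)$ onto the eigenvalues outside the circle is therefore holomorphic on $\Omega$. The sequence $h_t(\alpha)$ is unbounded exactly when $\mathsf Q(\alpha)h_T(\alpha)\ne0$.

For negative real $\alpha$, induction shows that the solution $h_t$ has $w_t\ge1$ and nonpositive errors. Then (3) gives $\tilde w_t\ge1+|\alpha|t$, so it is unbounded. The holomorphic function $\mathsf Qh_T$ is therefore not identically zero on the connected set $\Omega$, and it has only countably many zeros. This proves the claim.

Discard these zeros for every pattern. Actual runs are bounded by Lemma 3.4, so two runs with the same pattern must have the same value of $w_0(2)$. Each pattern thus contributes at most one line of starting points, which proves part (b). ∎
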